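# Rapid Mixing of Bayesian Reward and Constraint Inference up to the Square-Root Reward Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inverse reinforcement learning (IRL) and Bayesian Inverse Constraint Reinforcement Learning (BICRL) sample their posteriors with Markov chains. For an MDP with $N$ states, the existing guarantee is $O(N^2\log 1/\epsilon)$ steps, and it requires rewards of size $R_{\max}=O(1/N)$. We show that much larger rewards are allowed when the demonstrations follow the Boltzmann model that the likelihood assumes. For every MDP, with $O(N)$ adaptively collected state-action pairs of which $O(\sqrt N)$ may be corrupted, we prove that *(1)* PolicyWalk keeps the $O(N^2\log 1/\epsilon)$ bound up to $R_{\max}=O(N^{-1/2})$, and *(2)* BICRL reaches any fixed accuracy in $O(N)$ steps over the same range. We also prove that *(3)* both chains can need superpolynomial time once $R_{\max}\gg\sqrt{\log N/N}$. In the original range, our bounds give $O(N\log 1/\epsilon)$ steps for every data set. The main tool is a dimension-free logarithmic Sobolev inequality for the posterior, which needs neither concavity nor smoothness of the log-likelihood.

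## 1 Introduction

Bayesian IRL (Ramachandran & Amir, 2007) turns demonstrations into a posterior over rewards, and BICRL (Papadimitriou et al., 2022) does the same for safety constraints. Their uncertainty estimates are reliable only if the underlying Markov chain has converged.

Papadimitriou et al. (2022, Theorem D.3 and Corollary D.3.1) give a convergence guarantee for the normalized Boltzmann likelihood. With a uniform prior, $|A|=O(1)$ and $R_{\max}=O(1/N)$, their bound is $O(N^2\log 1/\epsilon)$ steps. Their calculation takes the number $m$ of demonstrated pairs to be at most $N$. Outside this range the bound is exponential in $\beta R_{\max}m$, where $\beta$ is the inverse temperature. Rescaling does not help, because the likelihood depends on the product $\beta R$. Inside the range, data from a Boltzmann demonstrator leave the posterior within $o(1)$ of the prior.

In this work, we replace the exponent $\beta R_{\max}m$ by $(\beta R_{\max})^2m$, plus a term for the demonstrator's deviation from the model. We assume nothing about the transitions or the number of actions. The log-likelihood can still vary by order $\sqrt N$ in the enlarged range, so bounded-perturbation arguments do not suffice. We show that the randomness of the demonstrated actions prevents this variation from forming barriers. We also show that the new exponent is optimal up to a constant factor.

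## 2 Related Work

**Sampling in Bayesian IRL:** The analyses of Ramachandran & Amir (2007) and Papadimitriou et al. (2022) use the theorem of Applegate & Kannan (1991) on nearly log-concave functions. We know of no later published improvement of their mixing bound. Subsequent work has developed cheaper samplers (Bajgar et al., 2024) and statistical rates for IRL point estimators (Schlaginhaufen & Kamgarpour, 2026).

**Mixing on Model-Generated Data:** Belloni & Chernozhukov (2009), Yang et al. (2016) and Wang et al. (2026) also use the law of the data to analyze MCMC. Their arguments rely on posterior concentration, which is absent here. Bandeira et al. (2023) construct barriers for MCMC in well-specified regression models.

**Perturbation of Functional Inequalities:** Holley & Stroock (1987) treat bounded perturbations $f$ of a log-density, and their principle already accounts for our faster rate when $R_{\max}=O(1/N)$. The closest antecedents of our Lemma A.3 are Aida & Shigekawa (1994) and Cattiaux & Guillin (2021), who use exponential moments of $|\nabla f|^2$. We follow their plan of proving a defective inequality and then tightening it, as Tiwary et al. (2026) do for Bayesian neural networks. Our gradient cost grows only linearly, so a martingale estimate controls it without a smallness condition. For BICRL we use weak Poincaré inequalities (Röckner & Wang, 2001; Andrieu et al., 2022) and a semigroup gradient estimate in the style of Ledoux (1994).

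## 3 Posterior Sampling from Demonstrations

### 3.1 Preliminaries

Consider an MDP with state set $S$, $|S|=N$, a finite action set $A$, known transitions and discount $\gamma\in(0,1)$. A parameter $x\in\Omega$ with prior $\nu$ determines a reward $R_x$. Let $R_0$ be a known nominal reward. We study two models.

* **Bayesian IRL.** Here $\Omega=[0,1]^N$, $\nu$ is uniform, and $R_x(s,a)=R_0(s,a)+R_{\max}(2x_s-1)$. The earlier theorem has $R_0=0$, while we allow any $R_0$.
* **BICRL.** Here $x=(C,r_p)\in\{0,1\}^N\times[-R_{\max},0]$ and $|R_0|\le R_{\max}$. The reward $R_x(s,a)$ is $r_p$ if $C_s=1$ and $R_0(s,a)$ otherwise. Under $\nu$ the coordinates are independent, $r_p$ is uniform, and each $C_s$ has any nondegenerate Bernoulli law.

Given pairs $(s_j,a_j)_{j\le m}$, the Boltzmann policy, log-likelihood and posterior are

$$P_x(a|s)=\frac{e^{\beta Q^*_x(s,a)}}{\sum_b e^{\beta Q^*_x(s,b)}},\qquad f(x)=\sum_{j=1}^m\log P_x(a_j|s_j),\qquad d\mu\propto e^f d\nu .$$

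Put $\rho=2\beta R_{\max}/(1-\gamma)>0$. Bellman contraction gives

$$\beta\|Q_x^*-Q_y^*\|_\infty\le\rho,\qquad |f(x)-f(y)|\le 2\rho m. \tag{1}$$

For Bayesian IRL, both right-hand sides can be multiplied by $\|x-y\|_\infty$.

### 3.2 Problem Statement

Each state $s_j$ may depend arbitrarily on the past, which covers trajectories, disjoint pairs and active queries. Fix $x^*\in\Omega$. Let $\eta_j$ be the total variation distance between $P_{x^*}(\cdot|s_j)$ and the law of $a_j$ given the past and $s_j$. The demonstrator has *deviation budget* $B$ if $\sum_j\eta_j\le B$ almost surely.

A Boltzmann demonstrator has $B=0$. An adversary who takes over at most $B$ rounds, each before its action is drawn, has budget $B$. Every fixed data set is covered by $B=m$. Our bounds depend on

$$\Lambda=\rho^2m+\rho B,\qquad \Lambda_\alpha=\Lambda+\sqrt{\Lambda\log(2/\alpha)}.$$

We ask how many steps bring a chain within total variation distance $\epsilon$ of its target, with probability at least $1-\alpha$ over the demonstrations.

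### 3.3 Sampling Algorithms

All chains accept proposals by the Metropolis rule for the posterior and reject proposals outside their domain. They are lazy, meaning that each step is skipped with probability $1/2$.

**PolicyWalk** divides $[0,1]^N$ into $q^N$ equal cubes, $q\ge2$, and moves on their centers. It proposes one of the $2N$ neighbors uniformly. Its target $\hat\mu$ is proportional to $e^f$ on the grid, and $\hat\nu$ denotes the uniform law on the grid.

**BICRL** repeats a cycle of $f_r\ge2$ steps. Each of the first $f_r-1$ steps proposes to flip a uniformly chosen $C_s$. The last proposes to add centered Gaussian noise, with standard deviation $\sigma$ and density $\varphi_\sigma$, to $r_p$. We write $\kappa=R_{\max}\varphi_\sigma(R_{\max})$.

### 3.4 Theoretical Properties

Appendix A determines the worst case over MDPs and demonstrators. Fix $\gamma$, $f_r$ and small $\alpha,\epsilon$. Suppose that $\rho\le1$, that $1/\kappa=O(N)$, and that $\Lambda$ and $q$ exceed a constant. From a draw of the prior, the number of steps required is

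$$Nq^2e^{\Theta(\Lambda)}\ \text{ for PolicyWalk},\qquad Ne^{\Theta(\Lambda)}\ \text{ for BICRL}$$

(Theorems A.7 and A.8). The condition on $\kappa$ holds if $\sigma=\Theta(R_{\max})$, or if $\sigma=1$ and $1/N\lesssim R_{\max}\lesssim1$. When $q\ge\rho m$, PolicyWalk also converges geometrically on this time scale from every start (Theorem A.5).

Table 1: Step counts for fixed $\beta,\gamma,\alpha,f_r$, with $m=N$, $q=\max\{2,\lceil\rho m\rceil\}$ and $1/\kappa=O(N)$.

| Data | $R_{\max}$ | Earlier bound | PolicyWalk | BICRL |
|---|---|---|---|---|
| arbitrary | $O(1/N)$ | $O(N^2\log\frac1\epsilon)$ | $O(N\log\frac1\epsilon)$ | $O(N\log\frac1\epsilon)$ |
| $B=O(\sqrt N)$ | $O(N^{-1/2})$ | $e^{O(\sqrt N)}\log\frac1\epsilon$ | $O(N^2\log\frac1\epsilon)$ | $Ne^{O(\sqrt{\log(1/\epsilon)})}$ |

In the setting of Table 1, with $\rho\le1$, polynomial mixing on every MDP holds exactly when $\Lambda=O(\log N)$. The threshold for $R_{\max}$ is therefore $\sqrt{\log N/N}$ for Boltzmann demonstrators and $\log N/N$ for arbitrary data.

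## 4 Conclusion

The worst-case mixing of PolicyWalk and BICRL is governed by $\rho^2m+\rho B$. A pair drawn from the model contributes $\rho^2$ to the exponent, while an adversarial pair contributes $\rho$. Earlier analyses charged every pair at the adversarial rate. Separating the two enlarges the guaranteed reward range by a factor of $\sqrt N$.

## 5 Limitations and Future Directions

The constants in our upper and lower exponents do not match. For BICRL we require a start from the prior, and in the enlarged range our dependence on accuracy is $\epsilon^{-o(1)}$ rather than logarithmic.

The condition $\Lambda=O(\log N)$ still describes weakly informative data, for which importance sampling from the prior is also polynomial. It does not cover the experiments of Papadimitriou et al. (2022). Theorem A.8 shows that going further with these chains requires additional assumptions.

## A Theoretical Analysis and Proofs of the Mixing Bounds

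### A.1 Preliminaries

For a finite measure $\omega$ and $h\ge0$, let

$$\mathrm{Ent}_\omega(h)=\inf_{c>0}\int\big(h\log(h/c)-h+c\big)\,d\omega .$$

This is the usual entropy when $\omega$ is a probability measure. It is homogeneous in $\omega$, and it is monotone in $\omega$ because the integrand is nonnegative. The Dirichlet form of a reversible kernel $K$ is $\mathcal E(g)=\langle g,(I-K)g\rangle$. For PolicyWalk,

$$\mathcal E(g)=\frac1{4N}\sum_{\text{edges }\{z,z'\}}\min\{\hat\mu(z),\hat\mu(z')\}\,(g(z)-g(z'))^2. \tag{2}$$

We use the following known facts.

**Lemma A.1.**

*(a) For a product probability measure $\nu$, $\mathrm{Ent}_\nu(h)\le\sum_i\int\mathrm{Ent}_{\nu_i}(h)\,d\nu$. If $\int h\,d\nu=1$, then $\int hW d\nu\le\mathrm{Ent}_\nu(h)+\log\int e^Wd\nu$.*

*(b) For a probability measure $\mu$, $\mathrm{Ent}_\mu(g^2)\le\mathrm{Ent}_\mu((g-\int g\,d\mu)^2)+2\mathrm{Var}_\mu(g)$.*

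*(c) If $\nu$ is uniform on $[0,1]^N$ and $g$ is Lipschitz with median zero, then $\int|g|\,d\nu\le\frac12\int|\nabla g|\,d\nu$.*

*(d) Under any probability measure on two points, $\mathrm{Ent}(g^2)\le\frac12(g(1)-g(0))^2$.*

*(e) If a finite lazy reversible chain $K$ with stationary law $\mu$ satisfies $\mathrm{Ent}_\mu(g^2)\le\tau\mathcal E(g)$ for all $g$, then $\mathrm{KL}(\lambda K^t\|\mu)\le e^{-t/\tau}\mathrm{KL}(\lambda\|\mu)$ for every initial law $\lambda$.*

*Proof.* For (a) and Rothaus's lemma (b), see Bakry et al. (2014). By Gaussian isoperimetry, (c) holds for the standard Gaussian measure with constant $\sqrt{\pi/2}$. Transport it coordinatewise by the normal distribution function, which is $(2\pi)^{-1/2}$-Lipschitz. Part (d) follows from the exact two-point constant of Diaconis & Saloff-Coste (1996). Part (e) is due to Miclo (1997). $\square$

The next lemma is the only place where the upper bounds use the law of the data. Call $v:S\times A\to\mathbb R$ *admissible* if each $v(s,\cdot)$ takes values in an interval of length $2\rho$, and some $y\in\Omega$ satisfies $\sum_aP_y(a|s)v(s,a)\le0$ for all $s$. By (1) and Jensen's inequality, $\log(P_x/P_y)$ is admissible.

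**Lemma A.2.** *Let $(v_\xi)$ be a measurable family of admissible functions and $\lambda$ a probability measure, both chosen independently of the data. For $t>0$, put $Y=\int\exp\big(t\sum_jv_\xi(s_j,a_j)\big)\lambda(d\xi)$. With probability at least $1-\alpha$,*

$$\log Y\le(t^2/2+2t)\Lambda+t\sqrt{2\Lambda\log(1/\alpha)}.$$

*Proof.* Fix $s$ and $y$, and let $u=\beta(Q_y^*-Q_{x^*}^*)(s,\cdot)\in[-\rho,\rho]$. With expectations under $P_{x^*}(\cdot|s)$, Hoeffding's lemma gives

$$\mathrm{KL}\big(P_{x^*}(\cdot|s)\,\|\,P_y(\cdot|s)\big)=\log\mathbb Ee^u-\mathbb Eu\le\rho^2/2 .$$

By Pinsker's inequality, the two policies are within total variation distance $\rho/2$.

Hence, for admissible $v$, the mean of $v(s_j,a_j)$ given the past and $s_j$ is at most $2\rho(\eta_j+\rho/2)$. By Hoeffding's lemma again,

$$\exp\sum_{j\le k}\Big(tv(s_j,a_j)-2t\rho\eta_j-t\rho^2-t^2\rho^2/2\Big)$$

is a supermartingale in $k$. Therefore $\mathbb E\exp(t\sum_jv(s_j,a_j))\le e^{(t^2/2+2t)\Lambda}$.

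For $p\ge1$, Jensen's inequality and Fubini's theorem give $\mathbb EY^p\le e^{(p^2t^2/2+2pt)\Lambda}$. By Markov's inequality, with probability at least $1-\alpha$,

$$\log Y\le(pt^2/2+2t)\Lambda+p^{-1}\log(1/\alpha).$$

Take $p=1+\sqrt{2\log(1/\alpha)/(t^2\Lambda)}$. $\square$

Since $\mathrm{KL}(\nu\|\mu)\le\log\iint e^{f(x)-f(y)}\nu(dx)\nu(dy)$, the lemma shows that the posterior approaches the prior when $\Lambda\to0$. This proves the remark in Section 1 about the original range.

### A.2 Rapid Mixing for Bayesian IRL

We first prove a deterministic logarithmic Sobolev inequality on the cube.

**Lemma A.3.** *Let $\nu$ be uniform on $[0,1]^N$, let $f$ be Lipschitz, and let $d\mu\propto e^fd\nu$. Define*

$$J=\int\prod_{i=1}^N\cosh(6\,\partial_if)\,d\nu,\qquad \Xi=J^2\int e^fd\nu\int e^{-f}d\nu\ \ge1 .$$

*Then $\mathrm{Ent}_\mu(g^2)\le48\,\Xi^2\int|\nabla g|^2d\mu$ for every Lipschitz $g$.*

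*Proof.* We begin with an inequality for Lebesgue measure on $[0,1]$. For $h=g^2e^f$, we claim that

$$\mathrm{Ent}(h)\le4\int(g')^2e^f+\int h\log\cosh(3f'). \tag{3}$$

By homogeneity, assume $\int h=1$. Let $d=\max h-\min h$, $a=(\int(g')^2e^f)^{1/2}$ and $u=\int h|f'|$. Cauchy–Schwarz gives

$$d\le\int|h'|\le2a+u\le\max\{4a,2u\}.$$

Also $\mathrm{Ent}(h)\le\int h(h-1)$. This integral equals $\mathrm{Var}(h)\le d^2/4$, and it is at most $\max h-1\le d$. Thus

$$\mathrm{Ent}(h)\le\min\{d^2/4,d\}\le4a^2+\min\{u^2,2u\}.$$

We have $\min\{u^2,2u\}\le\log\cosh(3u)$. For $u\le2$, this holds because $t^{-2}\log\cosh t$ decreases and $\log\cosh6>4$. For $u\ge2$, use $\log\cosh(3u)\ge3u-\log2$. Jensen's inequality under the density $h$ now gives (3).

We return to dimension $N$ and normalize so that $\int e^fd\nu=1$ and $\int g^2d\mu=1$. Write

$$h=g^2e^f,\qquad H=\mathrm{Ent}_\nu(h),\qquad I=\int|\nabla g|^2d\mu,\qquad Z=\int e^{-f}d\nu .$$

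Let $W=\sum_i\log\cosh(3\partial_if)$. Since $\cosh^2t\le\cosh2t$, we have $\int e^{2W}d\nu\le J$. Lemma A.1(a) and (3) yield

$$H\le4I+\int hWd\nu\le4I+\tfrac12(H+\log J),$$

so that

$$H\le8I+\log J. \tag{4}$$

Lemma A.1(a) also gives $\int hf\,d\nu\le H$ and $-\int hf\,d\nu\le H+\log Z$. Consequently,

$$\mathrm{Ent}_\mu(g^2)=H-\int hf\,d\nu\le16I+\log\Xi. \tag{5}$$

To remove the additive term, we prove a Poincaré inequality. Suppose in addition that $g$ has median zero under $\nu$. Jensen's inequality under the density $h$ gives

$$\int|g|\,d\nu=\int_{h>0}h\,(he^f)^{-1/2}d\nu\ge\exp\Big(-\tfrac12H-\tfrac12\int hf\,d\nu\Big)\ge e^{-H}.$$

By Lemma A.1(c) and Cauchy–Schwarz, the left side is at most $\frac12\sqrt{ZI}$. Together with (4), this gives $Ie^{16I}\ge4/\Xi$. It follows that $I\ge1/(16\Xi)$, since otherwise $Ie^{16I}<e/(16\Xi)$. As $\mathrm{Var}_\mu(g)\le1$, shifting and scaling show that every Lipschitz $g$ satisfies

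$$\mathrm{Var}_\mu(g)\le16\,\Xi\int|\nabla g|^2d\mu .$$

Finally, apply the homogeneous form of (5) to $g-\int g\,d\mu$ and use Lemma A.1(b). The resulting constant is $16+16\Xi(2+\log\Xi)\le48\Xi^2$. $\square$

The next lemma transfers this inequality to the grid.

**Lemma A.4.** *Suppose $f$ is $L$-Lipschitz for $\|\cdot\|_\infty$ and $\mathrm{Ent}_\mu(G^2)\le c_*\int|\nabla G|^2d\mu$ for all Lipschitz $G$. Then every function $g$ on the grid satisfies*

$$\mathrm{Ent}_{\hat\mu}(g^2)\le Ne^{2L/q}(\pi^2q^2c_*+2)\,\mathcal E(g).$$

*Proof.* We round the coordinates of $x$ to the grid independently. If $x_i=z^-+u/q$ lies between consecutive grid values $z^-<z^+$, choose $z^+$ with probability $\sin^2(\pi u/2)$ and $z^-$ otherwise. Beyond the extreme grid values, choose the nearest one. Let $k_x$ be the law of the rounded point. Then $\int k_x(z)\nu(dx)=q^{-N}$, and $k_x(z)>0$ implies $\|x-z\|_\infty\le1/q$.

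Normalize $\int e^fd\nu=1$, and put

$$\omega(z)=q^{-N}e^{f(z)},\qquad\tilde\mu=\int k_x\,\mu(dx),\qquad G(x)=\Big(\sum_zk_x(z)g(z)^2\Big)^{1/2}.$$

The function $G$ is Lipschitz because each $\sqrt{k_x(z)}$ is Lipschitz in $x$. Since $\omega\le e^{L/q}\tilde\mu$,

$$e^{-L/q}\,\mathrm{Ent}_\omega(g^2)\le\mathrm{Ent}_{\tilde\mu}(g^2)=\mathrm{Ent}_\mu(G^2)+\int\mathrm{Ent}_{k_x}(g^2)\,\mu(dx). \tag{6}$$

Let $d_i(x)^2$ be the mean of $(g(z^+,z_{-i})-g(z^-,z_{-i}))^2$ over the rounding of the other coordinates. Set $d_i(x)=0$ when $x_i$ is beyond the extreme grid values. Lemma A.1(a,d) gives $\mathrm{Ent}_{k_x}(g^2)\le\frac12\sum_id_i^2$.

Let $G_\pm$ be the root mean square of $g(z^\pm,z_{-i})$ under the same rounding, and let $\phi=\pi u/2$. Then $G^2=G_-^2\cos^2\phi+G_+^2\sin^2\phi$, and $(G_-+G_+)\sin\phi\cos\phi\le G$ by Cauchy–Schwarz. Differentiating and using the triangle inequality, we get almost everywhere

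$$|\partial_iG|\le\frac{\pi q}2|G_+-G_-|\le\frac{\pi q}2d_i .$$

The right side of (6) is therefore at most $(\pi^2q^2c_*/4+1/2)\int\sum_id_i^2\,d\mu$.

In $\sum_id_i(x)^2$, the coefficient of an edge has Lebesgue integral $q^{-N}$. It vanishes unless $x$ is within $1/q$ of both endpoints in $\|\cdot\|_\infty$. Hence

$$\int\sum_id_i^2\,d\mu\le e^{L/q}\sum_{\{z,z'\}}\min\{\omega(z),\omega(z')\}(g(z)-g(z'))^2 .$$

Divide by the total mass of $\omega$ and use (2). $\square$

**Theorem A.5.** *Consider Bayesian IRL on any MDP, with any demonstrator of deviation budget $B$. With probability at least $1-\alpha$, PolicyWalk satisfies $\mathrm{Ent}_{\hat\mu}(g^2)\le\tau\mathcal E(g)$ for all $g$, where*

$$\tau=480\,Nq^2\exp\big(126\Lambda_\alpha+4\rho m/q\big).$$

*On this event, for every $\epsilon$ and every initial law $\lambda$, the chain is within $\epsilon$ of $\hat\mu$ at all times $t\ge\tau\log(\mathrm{KL}(\lambda\|\hat\mu)/\epsilon^2)$. The divergence is at most $N\log q+2\rho m$ for every $\lambda$, and at most $63\Lambda_\alpha+4\rho m/q$ for $\lambda=\hat\nu$.*

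*Proof.* Each $Q_x^*(s,a)$ is a maximum of finitely many affine functions of $x$. It is thus differentiable outside a null set that does not depend on the data. For $x$ outside these null sets and $\xi\in\{-1,1\}^N$, put

$$v_{x,\xi}(s,a)=\langle\xi,\nabla_x\log P_x(a|s)\rangle .$$

This function is $\beta\langle\xi,\nabla Q_x^*(s,a)\rangle$ minus its mean under $P_x(\cdot|s)$. The Lipschitz form of (1) gives $|\beta\langle\xi,\nabla Q_x^*(s,a)\rangle|\le\rho$, so $v_{x,\xi}$ is admissible. Moreover,

$$J=\int2^{-N}\sum_\xi e^{6\langle\xi,\nabla f(x)\rangle}\nu(dx),\qquad\langle\xi,\nabla f(x)\rangle=\sum_jv_{x,\xi}(s_j,a_j).$$

Apply Lemma A.2 to $J$ with $t=6$, and to $\iint e^{f(x)-f(y)}\nu(dx)\nu(dy)$ with $t=1$, each with failure probability $\alpha/2$. With probability at least $1-\alpha$,

$$\log\Xi\le62.5\,\Lambda+13\sqrt{2\Lambda\log(2/\alpha)}\le63\Lambda_\alpha .$$

Lemmas A.3 and A.4, with $L=2\rho m$, give the stated $\tau$. Lemma A.1(e) and Pinsker's inequality give the mixing bound.

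By (1), $\min\hat\mu\ge q^{-N}e^{-2\rho m}$, which bounds the divergence for every $\lambda$. For the uniform start, comparing each cell with its center gives

$$\mathrm{KL}(\hat\nu\|\hat\mu)\le\log\Big(\int e^fd\hat\nu\int e^{-f}d\hat\nu\Big)\le\log\Xi+4\rho m/q.\qquad\square$$

**Corollary A.5.1.** *Fix $\beta,\gamma,\alpha$, and let $m=O(N)$, $\epsilon\le1/2$ and $q=\max\{2,\lceil\rho m\rceil\}$. Start PolicyWalk uniformly.*

*(a) If $R_{\max}=O(N^{-1/2})$ and $B=O(\sqrt N)$, then with probability at least $1-\alpha$ it mixes in $O(N^2\log1/\epsilon)$ steps.*

*(b) If $R_{\max}=O(1/N)$, then for every data set it mixes in $O(N\log1/\epsilon)$ steps.*

*From an arbitrary start, both bounds hold with $\log(N/\epsilon)$ in place of $\log1/\epsilon$.*

*Proof.* In (a), $\Lambda=O(1)$ and $q=O(\sqrt N)$. In (b), take a deterministic demonstrator with $B=m$. Then $\Lambda$ and $q$ are $O(1)$, and an event of positive probability is certain. $\square$

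This choice of $q$ also suffices for the continuous posterior. Given the output $z$, draw $x$ uniformly in its cell and accept it with probability $e^{f(x)-f(z)-1}\in[e^{-2},1]$, restarting upon rejection. The expected number of runs is $O(1)$, and the accepted point has law within $O(\epsilon)$ of $\mu$.

### A.3 Extension to BICRL

Constraint flips are large moves, so we analyze them directly. For a product measure $\nu$, let $\mathbb E_i$, $\mathrm{Var}_i$ and $\mathrm{Cov}_i$ act on coordinate $i$ alone. Let $x^{i,y}$ be $x$ with coordinate $i$ replaced by $y$, and define

$$\Gamma_ih(x)=\int(h(x)-h(x^{i,y}))^2\nu_i(dy),\qquad\Gamma=\sum_i\Gamma_i .$$

**Lemma A.6.** *Let $\mu=w\nu$ be a probability measure with $w$ and $1/w$ bounded. Suppose a functional $\mathcal G$ satisfies, for all bounded $g$ and $h$,*

$$\sum_i\int\mathrm{Cov}_i(g,h)\,d\nu\le\mathcal G(g)^{1/2}\Big(\int\frac{\Gamma h}{w}\,d\nu\Big)^{1/2}. \tag{7}$$

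*For $p\in[3,\infty]$, put $\theta=2/(p-1)$ and $U=\|w\|_{L^p(\nu)}\|1/w\|_{L^p(\nu)}$. Then every $g$ with values in $[0,1]$ satisfies*

$$\mathrm{Var}_\mu(g)^{1+\theta}\le\pi^2U^2\,\mathcal G(g).$$

*Proof.* Obtain $Y$ from $x$ by independently keeping each coordinate with probability $e^{-t}$ and otherwise resampling it from $\nu_i$. Let

$$T_tg(x)=\mathbb Eg(Y),\qquad V_t(x)=\mathrm{Var}\,g(Y),\qquad u_i(y)=\mathbb Eg(Y^{i,y}).$$

Then $T_tg(x^{i,y})-T_tg(x)=e^{-t}(u_i(y)-u_i(x_i))$. The coordinates of $Y$ are independent, so Bessel's inequality gives

$$V_t(x)\ge\sum_i\mathrm{Var}\,u_i(Y_i)\ge e^{-t}(1-e^{-t})\sum_i\int(u_i(y)-u_i(x_i))^2\nu_i(dy).$$

Thus $\Gamma T_tg\le V_t/(e^t-1)$.

Put $v=\mathrm{Var}_\nu(g)$. Since $V_t\le1$ and $\int V_t\,d\nu\le v$, Hölder's inequality gives $\int V_t/w\,d\nu\le\|1/w\|_p\,v^{1-1/p}$. The semigroup $T_t$ has generator $\sum_i(\mathbb E_i-I)$. Using (7) and $\int_0^\infty(e^t-1)^{-1/2}dt=\pi$, we obtain

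$$v=\int_0^\infty\sum_i\int\mathrm{Cov}_i(g,T_tg)\,d\nu\,dt\le\pi\Big(\mathcal G(g)\,\|1/w\|_p\,v^{1-1/p}\Big)^{1/2}.$$

Hence $v^{1+1/p}\le\pi^2\|1/w\|_p\,\mathcal G(g)$.

Hölder's inequality also gives $\mathrm{Var}_\mu(g)\le\|w\|_p\,v^{1-1/p}$. Raise this to the power $1+\theta\le2$, and use that both norms in $U$ are at least one. $\square$

**Theorem A.7.** *There is an absolute constant $c_1$ with the following property. Consider any MDP, any demonstrator of deviation budget $B$, and $\epsilon\le1/2$. Put $n=\max\{N,1/\kappa\}$. With probability at least $1-\alpha$, BICRL started from the prior is within $\epsilon$ of the posterior after $k$ cycles whenever*

$$k\ge c_1\,n\,\exp\big(\min\{20\Lambda_{\alpha\epsilon},\,8\rho m\}\big)\log(1/\epsilon).$$

*The same bound holds for $k$ steps of PolicyWalk from the uniform start, for every $q\ge2$, with $n=Nq^2$.*

*Proof.* Let $w=d\mu/d\nu$, where for PolicyWalk $\mu$ and $\nu$ now denote the grid measures. Let $K$ be the kernel of one BICRL cycle or one PolicyWalk step. We first find $\mathcal G$ satisfying (7) and

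$$\mathcal G(g)\le6n\big(\|g\|^2-\|Kg\|^2\big), \tag{8}$$

with norms in $L^2(\mu)$. A lazy reversible kernel $K'$ has spectrum in $[0,1]$, so its Dirichlet form satisfies

$$\|g-K'g\|^2\le\mathcal E'(g)\le\|g\|^2-\|K'g\|^2. \tag{9}$$

For BICRL, take

$$\mathcal G(g)=\frac12\sum_i\iint\min\{w(x),w(x^{i,y})\}\,(g(x)-g(x^{i,y}))^2\,\nu_i(dy)\,\nu(dx).$$

Cauchy–Schwarz and $1/\min\{w,w'\}\le1/w+1/w'$ give (7).

Write $K=K_C^{f_r-1}K_r$, where the flip and penalty kernels have forms $\mathcal E_C$ and $\mathcal E_r$. For a binary coordinate,

$$\min\{\nu_i(0)w,\nu_i(1)w'\}\ge\nu_i(0)\nu_i(1)\min\{w,w'\}.$$

The penalty proposal density is at least $\kappa$ times the uniform density on $[-R_{\max},0]$. Therefore $\mathcal G\le2N\mathcal E_C+(2/\kappa)\mathcal E_r$. By (9),

$$\mathcal E_C(g)\le2\mathcal E_C(K_rg)+2\|g-K_rg\|^2\le2\mathcal E_C(K_rg)+2\mathcal E_r(g),$$

and also $\mathcal E_r(g)+\mathcal E_C(K_rg)\le\|g\|^2-\|Kg\|^2$. These three bounds give (8).

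For PolicyWalk, fix a grid line in direction $i$. For each edge $e$ of the line, let $\Delta_eg$ be the increment of $g$, and let $w_e$ be the smaller endpoint value of $w$. Since $\sum_e1/w_e\le2q\,\mathbb E_i[1/w]$,

$$\mathrm{Var}_i(g)\le\frac14\Big(\sum_e|\Delta_eg|\Big)^2\le\frac q2\,\mathbb E_i[1/w]\sum_ew_e(\Delta_eg)^2 .$$

At every point of the line, $\mathrm{Var}_i(h)\le\Gamma_ih$. Hence

$$\mathrm{Cov}_i(g,h)^2\le\frac q2\,\mathbb E_i[\Gamma_ih/w]\sum_ew_e(\Delta_eg)^2 .$$

Cauchy–Schwarz over lines and directions gives (7) with $\mathcal G=2Nq^2\mathcal E$, and (9) gives (8).

Now fix an event $F$ and let $u_k=\mathrm{Var}_\mu(K^k\mathbf 1_F)$. Lemma A.6 and (8) imply

$$u_{k+1}\le u_k\Big(1-\frac{u_k^\theta}{6\pi^2nU^2}\Big).$$

By Cauchy–Schwarz,

$$|\nu K^k(F)-\mu(F)|^2\le u_k\int w^{-1}d\nu\le Uu_k .$$

As long as $u_k>\epsilon^2/U$, we have $u_k^\theta\ge\epsilon^{2\theta}/U$. The error is thus at most $\epsilon$ once $k\ge6\pi^2nU^3\epsilon^{-2\theta}\log(U/\epsilon^2)$. For this it is enough that

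$$k\ge c_1nU^4\epsilon^{-2\theta}\log(1/\epsilon).$$

Taking $p=\infty$ gives $\theta=0$ and $U\le e^{2\rho m}$, which yields the exponent $8\rho m$.

For the other exponent, put $\ell=\log(2/(\alpha\epsilon))$ and $p=3+\sqrt{\ell/\Lambda}$. Apply Lemma A.2 with $t=p$ to $U^p=\iint e^{p(f(x)-f(y))}\nu(dx)\nu(dy)$. With probability at least $1-\alpha$,

$$\log U\le(p/2+2)\Lambda+\sqrt{2\Lambda\ell}\le4\Lambda_{\alpha\epsilon}.$$

Also $\epsilon^{-2\theta}\le e^{4\sqrt{\Lambda\ell}}$. Hence $U^4\epsilon^{-2\theta}\le e^{20\Lambda_{\alpha\epsilon}}$. $\square$

### A.4 Matching Lower Bounds

**Theorem A.8.** *For each $\gamma\in(0,1)$ there are $c,c'>0$ with the following property. Let $N\ge5$ and $\rho\le1$, and let $0\le B\le m$ be integers with $\Lambda\ge c'$. For each of the two models, with the uniform prior and $R_0=0$, there are a two-action MDP and a demonstrator of deviation budget $B$ such that, with probability at least $1-e^{-c\Lambda}$:*

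*(a) PolicyWalk with $q\ge c'$, started uniformly, is at distance at least $c$ from $\hat\mu$ for all $t\le cNq^2e^{c\Lambda}$;*

*(b) BICRL with any $\sigma$ and $f_r$, started from the prior, is at distance at least $c$ from $\mu$ for all $t\le cNe^{c\Lambda}$.*

*Proof.* We construct a likelihood with a false local maximum. States 1 and 2 are absorbing. At state 3, the two actions lead to states 1 and 2 respectively. State 4 leads to state 1 with probability $1/3$ and to state 2 otherwise. At every other state, action 1 leads to state 3 and action 0 leads to state 4. All demonstrated pairs are taken at these other states.

For BICRL, write $r=|r_p|/R_{\max}$ and $x_s=1-rC_s$. In both models, $R_x(s)=Wx_s+\text{const}$, where $W=2R_{\max}$ for Bayesian IRL and $W=R_{\max}$ for BICRL. Put

$$y=x_1-x_2,\quad d=\frac{3(1-\gamma)}\gamma,\quad b=\frac{\beta W\gamma^2}{3(1-\gamma)},\quad\zeta=d(x_3-x_4-1)+2y_++y_-,$$

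where $y_\pm=\max\{\pm y,0\}$. At each demonstrated state, the Bellman equations give

$$\beta\big(Q_x^*(s,1)-Q_x^*(s,0)\big)=b(d+\zeta).$$

Note that $b\ge\rho\gamma^2/6$ and $b(d+2)\le\rho\le1$.

Choose $x^*$ with $(x_1,x_2,x_3,x_4)=(1,0,1,0)$, so that $\zeta=2$. The demonstrator plays action 1 in the first $B$ rounds and follows $P_{x^*}$ afterwards. Let $M$ count the occurrences of action 1, and let $\mathrm{sig}(u)=1/(1+e^{-u})$. Then $f=F(\zeta)$, where

$$F'(\zeta)=b\big(M-m\,\mathrm{sig}(b(d+\zeta))\big).$$

On $[0,1]$ we have $\mathrm{sig}\le3/4$ and $\mathrm{sig}'\ge1/6$. So for all $\zeta\le7/4$,

$$F'(\zeta)\ge b(M-\mathbb EM+G),\qquad G=B/4+mb/24 .$$

By Hoeffding's inequality, $M-\mathbb EM\ge-G/2$ except with probability $e^{-G^2/(2m)}\le e^{-bG/48}$. We work on this event. Then $F$ is increasing on $(-\infty,7/4]$, and it gains at least $\Delta=bG/4$ over each subinterval of length $1/2$. Moreover, $bG$ is at least a $\gamma$-dependent multiple of $\Lambda$.

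Define

$$\mathcal T=\{y<0\},\qquad\mathcal T_0=\mathcal T\cap\{\zeta\ge3/4\},\qquad\mathcal T_1=\{3/2\le\zeta\le7/4\}.$$

As before, $\nu$ and $\mu$ denote the grid measures for PolicyWalk. Both $\nu(\mathcal T_0)$ and $\nu(\mathcal T_1)$ are at least some $c_0(\gamma)>0$. For PolicyWalk with $q$ large, this holds because each set contains a box in the first four coordinates that depends only on $\gamma$. For BICRL, take $(C_3,C_4)=(0,1)$. Then $(C_1,C_2)=(1,0)$ gives $\zeta=d(r-1)+r$, and $(C_1,C_2)=(0,1)$ gives $\zeta=d(r-1)+2r$. In each case a fixed interval of $r$ qualifies.

Since $\zeta\le1$ on $\mathcal T$, comparison with $\mathcal T_1$ gives

$$\mu(\mathcal T)\le e^{-\Delta}/c_0 .$$

With $\chi=e^{-F(3/4)}\int e^fd\nu$, we also have

$$\nu|_{\mathcal T_0}\le\chi\mu,\qquad\mu(\zeta\le1/4)\le e^{-\Delta}/\chi. \tag{10}$$

For PolicyWalk, let $\psi=\min\{1,4y_-\}$. It equals 1 on $\mathcal T_0$ and 0 outside $\mathcal T$, and it changes by at most $4/q$ along an edge. If it changes along an edge, the endpoint with larger $y$ has $-1/4<y\le0$, and hence $\zeta\le1/4$. Each point is this endpoint for at most two such edges. By (2) and (10),

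$$\mathcal E(\psi)\le\frac{8e^{-\Delta}}{\chi Nq^2}.$$

The stationary chain satisfies $\mathbb E(\psi(X_t)-\psi(X_0))^2=2\langle\psi,(I-K^t)\psi\rangle\le2t\mathcal E(\psi)$. Using (10) again,

$$\Pr\nolimits_\nu(X_0\in\mathcal T_0,\ X_t\notin\mathcal T)\le\frac{16\,t\,e^{-\Delta}}{Nq^2}.$$

For BICRL, $\mathcal T=\{C_1=1,C_2=0\}$ up to a null set. The chain can leave it only by a flip into $\{C_1=C_2\}$, where $\zeta\le0$. Each point of that set has one flip leading back to $\mathcal T$. By reversibility of the flip kernel and (10), the stationary probability of an exit at any given step is at most $e^{-\Delta}/(2N\chi)$. Hence

$$\Pr\nolimits_\nu(X_0\in\mathcal T_0,\ X_t\notin\mathcal T)\le\frac{t\,e^{-\Delta}}{2N}.$$

For $c$ small enough, both chains therefore have $\Pr_\nu(X_t\in\mathcal T)\ge c_0/2$ throughout the stated time ranges. For $c'$ large enough, $\mu(\mathcal T)\le c_0/4$. The total variation distance is then at least $c_0/4$. $\square$
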